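# On the cost of tuning generalized nearly isotonic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic programming algorithm of Yu, Chen and Li solves the generalized nearly isotonic optimization problem with quadratic losses in optimal $O(n)$ time for one choice of penalties. In applications the penalties carry a scale that must be tuned, and we study how much work can be shared among different scales. For $m\le n^2$ given scales, we compute all optimal values and validation errors in $O(n\sqrt m\log^3 n)$ arithmetic operations instead of $O(nm)$. We then construct instances that limit further improvement. They have unit weights and polynomially bounded integer data, and use any two prescribed distinct nonzero integer penalty pairs. Under the Orthogonal Vectors hypothesis, finding the least validation error over all scales takes $n^{2-o(1)}$ time on such instances, whereas one pair allows $O(n\log n)$. Under the same hypothesis, $n\sqrt m$ is optimal up to $n^{o(1)}$ for selecting the best scale on each of at most $n/\sqrt m$ windows. Unconditionally, black-box scores that add over segments need $\Omega(n\sqrt m)$ oracle calls. For the optimal values alone we obtain a reduction from Exact Triangle, but no matching lower bound.

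## 1 Introduction

This paper concerns the following family of convex problems, indexed by a scale $\gamma\ge0$:

$$
\min_{x\in\mathbb R^n}\ \frac12\sum_{i=1}^n w_i(x_i-y_i)^2+\gamma\sum_{i=1}^{n-1}\big[\lambda_i(x_i-x_{i+1})_++\mu_i(x_{i+1}-x_i)_+\big]. \tag{1}
$$

Here $(z)_+=\max(z,0)$. We write $x(\gamma)$ for the unique solution and $V(\gamma)$ for the optimal value. The path $x(\gamma)$ is piecewise affine, and its breakpoints are called *knots*. The following assumption is in force throughout.

**Assumption 1.** The weights $w_i$ are positive, and $\lambda_i,\mu_i$ are finite and nonnegative.

For fixed $\gamma$, problem (1) is the generalized nearly isotonic optimization problem with quadratic losses ($\ell_2$-GNIO) of Yu, Chen and Li [16]. Taking every pair $(\lambda_i,\mu_i)$ equal to $(1,0)$ gives nearly isotonic regression [14], and taking $(1,1)$ gives the fused lasso [7]. What distinguishes GNIO is that the pair may change with $i$.

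The scale is usually chosen from data. Given a validation vector $v\in\mathbb R^n$, put

$$E(\gamma)=\|x(\gamma)-v\|_2^2 .$$

We consider three tasks.

- *Tuning:* compute $\min_{\gamma\ge0}E(\gamma)$.
- *Scoring:* evaluate $E$, $V$ or a similar quantity at $m$ distinct positive candidate scales.
- *Local selection:* given also a partition of $\{1,\dots,n\}$ into intervals, called windows, find for each window a candidate with the least validation error on that window.

We briefly review what is known. A single instance of (1) is solved in $O(n)$ time by dynamic programming [16]; see also Johnson [10] and Kolmogorov, Pock and Rolínek [11]. Repeating this computation scores $m$ candidates in $O(nm)$ time. For the two classical models, the path has at most $n-1$ knots and can be followed in $O(n\log n)$ time [7, 9, 14].

The closest work to ours is that of Bento, Furmaniak and Ray [3]. They proved that the weighted fused lasso, where $\lambda_i=\mu_i$, has $\Theta(n^2)$ knots in the worst case. Their example uses $n-1$ different penalties and exponentially large data, and they asked which conditions restore a linear bound. A long path obstructs path-following methods, but it does not show that tuning is hard, since the answer is a single number. This leaves the following question.

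*How far can the linear running time for $\ell_2$-GNIO be amortized over many scales?*

On the positive side, we score $m\le n^2$ candidates in $O(n\sqrt m\log^3n)$ time. The same bound holds for local selection with at most $n/\sqrt m$ windows (Theorem 1). At $m=n$ this is about $n^{3/2}$, while repeated dynamic programming and path following are both quadratic in the worst case.

On the negative side, we use the Orthogonal Vectors (OV) problem: given two lists of $r$ vectors in $\{0,1\}^d$, decide whether a vector of the first is orthogonal to a vector of the second. The *OV hypothesis* says that for every $\varepsilon>0$ there is a $c$ such that this cannot be done in $O(r^{2-\varepsilon})$ time for $d=\lceil c\log r\rceil$. It follows from the Strong Exponential Time Hypothesis [15], and it is not affected by the refutation of the 3SUM and APSP hypotheses in [1].

Under this hypothesis we prove a dichotomy (Proposition 1 and Theorem 2). With one nonzero penalty pair, tuning takes $O(n\log n)$ time. With **any two** distinct nonzero integer pairs, it takes $n^{2-o(1)}$ time. This includes nearly isotonic regression with $\lambda_i\in\{1,2\}$. The same construction shows that $n\sqrt m$ is essentially optimal for local selection under the OV hypothesis, and for black-box scoring unconditionally (Theorem 3). For scoring $V$ or $E$ alone we prove only a reduction from Exact Triangle (Theorem 4).

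Upper bounds count arithmetic operations and comparisons, as in [16]. The reductions use $O(n+m)$ operations on integers of $O(\log n)$ bits. They therefore apply in the arithmetic model or on the word RAM, whichever the hypothesis is assumed for.

Section 2 collects the facts on taut strings that we need. Section 3 gives the algorithm, Section 4 the construction, and Section 5 the lower bounds. Section 6 concludes.

## 2 Preliminaries

We use the taut string form of (1); see [2, 5]. Let

$$W_i=\sum_{k\le i}w_k,\qquad Y_i=\sum_{k\le i}w_ky_k,\qquad L_i=Y_i-\gamma\lambda_i,\qquad U_i=Y_i+\gamma\mu_i,$$

where $\lambda_0=\mu_0=\lambda_n=\mu_n=0$. The pair $(L,U)$ is the *tube*. The points $(W_i,L_i)$ and $(W_i,U_i)$ are its *floor* and *ceiling corners*. When $\lambda_i=\mu_i=0$ we identify them and regard the result as a floor corner.

A *string* on $[a,b]$ is a sequence of heights $X_a,\dots,X_b$ with $L_i\le X_i\le U_i$. We view it as a polygonal line over the abscissas $W_i$, with slopes $x_i=(X_i-X_{i-1})/w_i$. Its *bend* at $i$ is $x_{i+1}-x_i$. The string is *taut* if, for $a<i<b$,

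$$x_i<x_{i+1}\ \Rightarrow\ X_i=U_i,\qquad x_i>x_{i+1}\ \Rightarrow\ X_i=L_i. \tag{2}$$

A taut string with prescribed ends exists, since (2) is the optimality condition for minimizing $\sum w_ix_i^2$ among strings with those ends.

With multipliers $X_i-Y_i$, the optimality conditions of (1) say that $x(\gamma)$ is the slope vector of the taut string on $[0,n]$. Summation by parts shows that the penalty term in (1) then equals $\sum w_ix_i(y_i-x_i)$. Hence

$$V(\gamma)=\frac12\sum_iw_iy_i^2-\frac12\sum_iw_ix_i(\gamma)^2. \tag{3}$$

The following comparison principle is standard.

**Lemma 1.** *Let $X$ and $Z$ be taut on $[a,b]$ in tubes $(L,U)$ and $(L',U')$. Suppose that $L'_i\le L_i$ and $U'_i\le U_i$ for $a<i<b$, and that $Z_a\le X_a$ and $Z_b\le X_b$. Then $Z\le X$.*

*Proof.* If $Z_i>X_i$, then $X_i<U_i$ and $Z_i>L'_i$. By (2), $Z-X$ has a nonnegative bend at $i$. So $Z-X$ is convex across every maximal run of indices where it is positive. This is impossible, because it is nonpositive at the two neighbors of the run. ∎

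**Corollary 1.**

*(a) Two taut strings in the same tube that agree at two indices agree between them.*

*(b) Let $X$ be taut on $[a,b]$. A line that lies weakly below $X$ at $a$ and $b$, and weakly below all ceiling corners in between, lies weakly below $X$. The symmetric statement holds for floors.*

*(c) Let $\kappa$ bound all $\lambda_i$ and $\mu_i$. The heights of the taut string between two fixed corners are $\kappa$-Lipschitz in $\gamma$.*

*Proof.* For (a), apply Lemma 1 in both directions. For (b), a line $Z$ is taut in the tube $(\min(L,Z),Z)$. For (c), compare the string at $\gamma'$ with the string and tube at $\gamma$ translated by $\pm\kappa|\gamma-\gamma'|$. ∎

A *contact* of a string is a corner through which it passes. A *segment* is a pair $(c,c')$ of consecutive contacts. A taut string is straight on each segment, and its slope there is an affine function of $\gamma$ determined by $c$ and $c'$.

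An *additive score* is a sum $\sum Q_{c,c'}(\gamma)$ over the segments of the solution, where each $Q_{c,c'}$ is a polynomial of degree at most two that an oracle supplies in constant time. After computing prefix sums of the data, both $E$ and $V$ are additive scores. So are the number of segments and the error of the least squares refit on the segments.

The next proposition is the fusion argument of [3, 7, 9, 14]. Updating a quadratic validation error along a path is also used in [4].

**Proposition 1.** *If all nonzero pairs $(\lambda_i,\mu_i)$ equal one pair $(\lambda,\mu)$, then the path has at most $n-1$ knots and tuning takes $O(n\log n)$ time.*

*Proof.* Start from $X=Y$ at $\gamma=0$. Attach the string permanently where $\lambda_i=\mu_i=0$. At every other nonzero bend, attach it to the corner required by (2), and keep it straight elsewhere. As $\gamma$ grows, each height moves with a velocity in $[-\lambda,\mu]$, so the string stays in the tube. It remains taut until the bend at a nonpermanent attachment vanishes. We then detach it there and continue. A heap finds these events, and each one changes $O(1)$ terms of $E$. ∎

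## 3 An algorithm for scoring many scales

Writing down $m$ solutions already takes $nm$ time, so the algorithm must add up most segments without visiting them. We cut the tube into blocks and show that, inside a block, the solution consists of a bounded number of precomputed pieces. This is in the spirit of the hourglasses of Guibas and Hershberger [8], except that the tube now moves.

### 3.1 The first segment of a taut string

We use the following result of Dobkin and Kirkpatrick [6]. An intersection of $k$ half-spaces in $\mathbb R^3$ can be preprocessed in $O(k\log k)$ time so that its intersection with a query line is found in $O(\log k)$ time.

**Lemma 2.** *After $O(n\log^2n)$ preprocessing, the following query takes $O(\log^2n)$ time. Given $\gamma>0$, a height $h\in[L_a,U_a]$ and a target corner at an index $b>a$, return the first slope, and the first contact after $a$, of the taut string $X$ from $(W_a,h)$ to the target.*

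*Proof.* For $a<j<b$ put

$$\sigma_j^-=\frac{L_j-h}{W_j-W_a},\qquad \sigma_j^+=\frac{U_j-h}{W_j-W_a},$$

and let $\sigma_b^-=\sigma_b^+$ be the slope to the target. If the intervals $[\sigma_j^-,\sigma_j^+]$ have a common point, then $X$ is straight.

Otherwise, let $j$ be the first index at which their running intersection becomes empty, and let $[\sigma^-,\sigma^+]$ be the intersection just before $j$. Suppose that $\sigma_j^->\sigma^+$; the other case is symmetric. The line from $(W_a,h)$ with slope $\sigma^+$ stays in the tube before $j$ and is below $X_j$ at $j$. By Corollary 1(b), it lies weakly below $X$ on $[a,j]$. It meets a ceiling corner strictly between $a$ and $j$, so $X$ meets that corner too. By Corollary 1(a), the first slope of $X$ is $\sigma^+$.

Once the first slope $\sigma$ is known, the first contact is at the least $j$ with $\sigma_j^-\ge\sigma$ or $\sigma_j^+\le\sigma$.

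Both searches can be made in a balanced binary tree over the indices. They need $\min_{j\in I}\sigma_j^+$ and $\max_{j\in I}\sigma_j^-$ for $O(\log n)$ nodes $I$. The minimum is the largest $\theta$ for which the point $(h-\theta W_a,\theta,\gamma)$ lies in the polyhedron

$$\{(\xi,\theta,\gamma):\ \xi+\theta W_j\le Y_j+\gamma\mu_j\text{ for all }j\in I\}.$$

This polyhedron does not depend on the query, so [6] applies. The maximum is treated in the same way. ∎

The next lemma is a local version of the counting argument in [3].

**Lemma 3.** *Fix a corner at $a$ and a target corner at $b>a$. In $O((b-a)\log n)$ time one can find $O(b-a)$ critical scales with the following property. On every interval of positive scales that contains no critical scale, the taut string between the two corners has the same first contact after $a$.*

*Proof.* The functions $\sigma_j^\pm$ are now affine in $\gamma$. For $a<j\le b$, consider the open convex polygon

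$$C_j=\{(\gamma,\theta):\ \gamma>0,\ \ \sigma_k^-(\gamma)<\theta<\sigma_k^+(\gamma)\text{ for }a<k<j\}.$$

To each corner at $j<b$, and to the target at $j=b$, assign the part of its line $\theta=\sigma_j^\pm(\gamma)$ that lies in $C_j$. These are open line intervals, possibly empty or unbounded. They are pairwise disjoint: a line for index $j$ misses every later polygon, and distinct corners at one index give different slopes when $\gamma>0$. Take the abscissas of their endpoints as the critical scales.

Let $\sigma(\gamma)$ be the first slope of the string. The point $(\gamma,\sigma(\gamma))$ lies on the line interval assigned to the first contact. Over a range without critical scales, each line interval is either absent or present throughout. Since $\sigma$ is continuous by Corollary 1(c), its graph stays on one of them.

To compute the intervals, keep the boundary of $C_j$ in a balanced search tree. Intersecting it with a line, and cutting it along that line, take $O(\log n)$ time. ∎

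### 3.2 The algorithm and its running time

Let $\rho=\lceil\sqrt m\rceil$. Divide $[0,n]$ into $\lceil n/\rho\rceil$ blocks of length at most $\rho$, with consecutive blocks sharing an endpoint.

For each block $[a,b]$ and each target corner at $b$, form a tree rooted at the target. Every corner $c$ with index in $[a,b)$ points to the first subsequent contact $c'$ of the taut string from $c$ to the target. This edge is labeled $Q_{c,c'}$. By Corollary 1(a), the path from $c$ to the root lists the segments of that string.

We store these trees as dynamic trees [13]. Changing a parent, summing the labels on a path to the root, and searching such a path by index each take $O(\log n)$ amortized time.

The candidates are processed in increasing order. After initialization, a pointer is recomputed by Lemma 2 only when the closed interval between the previous and current candidates contains one of its critical scales. In the algorithm below, $X$ denotes the solution string at the current candidate. It is never formed explicitly.

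**Algorithm 1** (the score at one candidate $\gamma$)

1. Update the pointers. Let $c$ be the corner at index $0$, and set $Q=0$.
2. While $c$ is not at index $n$, perform the following *round*.
   - (a) Let $[a,b]$ be the block for which the index of $c$ lies in $[a,b)$. Let $Z$ be the taut string from $c$ to the corner at $b$ on the same side of the tube as $c$.
   - (b) Find the largest $u\le b$ with $Z_u=X_u$, and the last contact $c^*$ of $Z$ with index at most $u$.
   - (c) Add to $Q$ the labels on the tree path from $c$ to $c^*$. Set $c=c^*$.
   - (d) If $c$ is not at index $n$, find the next contact $c'$ of $X$ by Lemma 2. Add $Q_{c,c'}$ to $Q$ and set $c=c'$.
3. Return $Q(\gamma)$.

**Theorem 1.** *Let $m\le n^2$. Any additive score, in particular $E$ or $V$, can be evaluated at $m$ positive candidates in $O(n\sqrt m\log^3n)$ time with $O(n\sqrt m)$ oracle calls. Local selection with at most $n/\sqrt m$ windows takes the same time.*

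*Proof.* There are $O(n)$ pointers, and by Lemma 3 each is computed $O(\rho)$ times. Maintaining the trees therefore costs $O(n\rho\log^2n)$ in total.

Consider a round that starts at a contact $c$ of $X$ with index $i$. By Corollary 1(a), the indices at which $Z$ and $X$ agree form an interval $[i,u]$. Hence step (c) adds exactly the segments of $X$ between $c$ and $c^*$, and step (d) moves to a contact beyond $u$. This proves correctness.

To test whether $Z_k=X_k$ for $i<k\le b$ with $k<n$, follow $Z$ up to $k$ and continue with the taut string from $(W_k,Z_k)$ to the corner at $n$. By Corollary 1(a), equality holds exactly when this concatenation satisfies (2) at $k$. The test needs one tree search and one query of Lemma 2. At $k=n$ equality always holds. A binary search thus carries out step (b) in $O(\log^3n)$ time.

Suppose that $c$ is a floor corner. Lemma 1 gives $Z\le X$, so $X_k>Z_k\ge L_k$ for $u<k\le b$. The round therefore passes all remaining floor contacts of $X$ in the block. Similarly, a round that starts on the ceiling passes all remaining ceiling contacts. So at most two rounds start in each block.

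The total time is $O(n\rho\log^2n+m\lceil n/\rho\rceil\log^3n)$, and the number of oracle calls is $O(n\rho+m\lceil n/\rho\rceil)$. These are the stated bounds.

For local selection, whenever a round passes the end of a window, locate the segment that contains it. A path sum and the prefix sums of $v_i$ and $v_i^2$ give the validation error up to that point. This adds $O(\log n)$ time per window and candidate. ∎

**Corollary 2.** *Tuning takes $O(n^2\log^2n)$ time.*

*Proof.* Use a single block and sweep through its $O(n^2)$ critical scales. Between consecutive ones, $E$ is the quadratic polynomial obtained by summing the labels from the corner at $0$ to the root. Minimize it over the closure of each interval. ∎

**Remark 1.** Theorem 1 also covers the infinite parameters allowed in [16]. The solution lies between $\min_i y_i$ and $\max_i y_i$. A parameter larger than $W_n(\max_iy_i-\min_iy_i)$ divided by the smallest candidate therefore gives a corner that is never touched, and it can stand in for $+\infty$.

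## 4 A construction with two penalty pairs

Fix distinct nonzero pairs $(\lambda,\mu)$ and $(\lambda',\mu')$ of nonnegative integers. We call an instance a *two-pair instance* if all $w_i=1$, every $(\lambda_i,\mu_i)$ is one of these pairs, and $y$ and $v$ are integer vectors with entries of size $n^{O(1)}$.

Negating $y$ and $v$ exchanges the roles of the two penalties, so we may assume that $\lambda<\lambda'$. Put

$$p=\lambda'-\lambda\ge1,\qquad q=\lambda+\mu\ge1,\qquad \kappa=\max(\lambda',\mu,\mu').$$

In the construction, a sequence of moving corners repeatedly wraps the string over a concave arch and lifts it off again. Letting successive corners drive the string in alternating directions is an idea from the example in [3]. Here we realize it with two pairs and small numbers, and we store information in the times at which the string meets the edges of the arch.

### 4.1 The instance

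Fix integers $r,K\ge1$, put $g=6r+1$ and $n=Kg$, and fix an integer $N\ge g$. Define, in this order,

$$D=10N+6,\quad S=Dr+2,\quad H=Sg,\quad P=4H,\quad T=2rP,$$

$$M=n(2\kappa T+1)^2,\quad T'=4nM+1,\quad G=H+(p+q)(T+T'),\quad \Gamma=12G.$$

All of these are polynomially bounded in $n$ and $N$, and $T\le T'\le G$.

Write $\gamma=\Gamma+t$ and add $\lambda t$ to all heights, which changes no slope. We prescribe the numbers $Y_i$ directly and set $y_i=Y_i-Y_{i-1}$. Having $Y_0\ne0$ only translates the tube. At each interior index we place one corner, called its *peg*, in one of three ways.

| Peg | Pair | $Y_i$ | Height at time $t$ |
|---|---|---|---|
| resting floor | $(\lambda,\mu)$ | $h+\Gamma\lambda$ | $h$ |
| sinking floor | $(\lambda',\mu')$ | $h+\Gamma\lambda'$ | $h-pt$ |
| rising ceiling | $(\lambda,\mu)$ | $h-\Gamma\mu$ | $h+qt$ |

The other corner at that index is at distance at least $\gamma$ from the peg.

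The instance is a row of $K$ *gadgets*. A gadget has local positions $-1,0,\dots,6r$, and its position $6r$ is position $-1$ of the next gadget. Each gadget has its own integer data $a_1,\dots,a_r$ and $b_1,\dots,b_r$ in $[-N,N]$, and we put $b_0=0$.

**Pits.** Positions $-1$ and $6r$ carry rising ceilings of height $-8G+qt$. At the two ends of the whole instance we set $Y_0=Y_n=-8G$, so the height there is $-8G+\lambda t$.

**The arch.** Position $u\in\{0,\dots,4r\}$ carries a resting floor of height $F_u=e_1+\dots+e_u$, where $F_0=0$ and, for $1\le j\le r$,

$$
\begin{aligned}
&e_{4j-3}=-Dj+D/2-(b_j-b_{j-1}),\\
&e_{4j-2}=-Dj+1,\qquad e_{4j-1}=-Dj,\qquad e_{4j}=-Dj-1.
\end{aligned}\tag{4}
$$

Each $e_{4j-3}$ is at distance at least $3N+3$ from every multiple of $D$. The slopes $e_u$ are strictly decreasing and lie in $(-S,0)$. By telescoping, $F_{4j-1}+b_j$ does not depend on the data.

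**Anchors.** For $1\le k\le2r-1$, position $4r+k$ carries *anchor $k$*, of height

$$
\eta_k(t)=\begin{cases}a_i-p(t-kP),&k=2i-1\quad\text{(a sinking floor)},\\ q(t-kP),&k\text{ even}\quad\text{(a rising ceiling)}.\end{cases}
$$

Anchor $k$ is *active* while $|\eta_k(t)|\le H$. It is *waiting* before that period and *spent* after it. Thus waiting floors and spent ceilings are above $H$, while waiting ceilings and spent floors are below $-H$.

If anchor $k$ is active, then $|t-kP|\le H+N$, and so $t\in[0,T]$. At such a time all earlier anchors are spent and all later ones are waiting. Their heights have absolute value at least $3H-2N>2H$.

### 4.2 The solution path

**Lemma 4.** *For $|t|\le T'$, the solution touches no corners other than pegs and the two ends. It touches every pit and position $0$ of every gadget. Its bends at the interior pits and at the positions $0$ have absolute value at least $6G$.*

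*Proof.* Pits have heights in $[-9G,-7G]$, and the other pegs have heights in $[-G,G]$. Since $\gamma\ge11G$, the remaining ceiling corners are above $G$ and the remaining floor corners are below $-9G$. Corollary 1(b) confines the string to $[-9G,G]$, which gives the first claim.

Both neighbors of an interior pit are floor pegs of height at least $-G$. The bend at the pit is therefore at least $12G$. At position $0$, the incoming slope is at least $7G$ and the outgoing slope is at most $G$. By (2), both places are contacts. ∎

We may now study one gadget at a time. Let $x_u$ denote the slope between its positions $u-1$ and $u$. Define

$$\pi_k(\sigma)=\max_{0\le u\le4r}\{F_u+\sigma(4r+k-u)\}.$$

This is the height at anchor $k$ of the line of slope $\sigma$ that supports the arch from above. The function $\pi_k$ is piecewise linear with slopes at least $1$, and $\pi_k(0)=0$.

**Lemma 5.** *Let $|t|\le T'$.*

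*(a) Suppose that anchor $k$ is active, and let $\pi_k(\sigma)=\eta_k(t)$. Then the string follows the arch to its supporting line of slope $\sigma$, follows that line to anchor $k$, and passes through all later anchors. In particular, $x_u=\max(e_u,\sigma)$ for $1\le u\le4r$.*

*(b) If no anchor is active, then either $x_1=\dots=x_{4r}$, or $x_u=e_u$ for all $1\le u\le 4r$.*

*Proof.* (a) By Lemma 4 and Corollary 1(a), it suffices to check that the described line is a taut string from position $0$ to the right pit.

Its straight part lies above the arch and has heights in $[-H,H]$, so it clears the spent anchors. Its bends on the arch are nonpositive.

At anchor $k$, the incoming slope satisfies $|\sigma|\le|\eta_k|\le H$. The outgoing slope is less than $-H$ if the anchor is a floor, and greater than $H$ if it is a ceiling. So (2) holds there. Each later floor anchor is higher than both its neighbors, and each later ceiling anchor is lower than both. So (2) holds at them as well.

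(b) Consider the first waiting anchor. If there is none, use the right pit and regard it as a waiting ceiling. All preceding anchors are spent.

If this peg is a floor, the string is above $H$ there. All ceiling corners between position $0$ and the peg are also above $H$. By Corollary 1(b), the string is nonnegative on this range. It therefore has no contact at positions $1,\dots,4r$, and $x_1=\dots=x_{4r}$.

If the peg is a ceiling, the string is below $-H$ there. Extend the last edge of the arch to a line. On $[0,6r]$ this line is above $-H$, and it is weakly above every floor corner from position $0$ up to the peg. By Corollary 1(b), the string lies weakly below it on this range, and hence touches the arch at position $4r$. The arch is itself taut, so the string follows it on $[0,4r]$. ∎

We observe a gadget through the *probes*

$$\phi_j(t)=x_{4j-2}-2x_{4j-1}+x_{4j},\qquad 1\le j\le r.$$

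For each $j$ and $k$, put

$$\ell_{jk}=4r+k-4j+1,\qquad \bar\eta_{jk}=F_{4j-1}+b_j-Dj\,\ell_{jk},\qquad z_{jk}(t)=\eta_k(t)+b_j-\bar\eta_{jk}.$$

The numbers $\ell_{jk}$ and $\bar\eta_{jk}$ are the same in all gadgets, and $2\le\ell_{jk}\le g-5$. Let $\psi_{jk}$ be the piecewise linear tent with support $[-\ell_{jk},\ell_{jk}+1]$ and peak $\psi_{jk}(0)=1$.

**Proposition 2.**

*(a) If $|z_{jk}(t)|\le3N+2$, then anchor $k$ is active, $t\in[0,T]$, and the slope $\sigma$ of Lemma 5(a) satisfies $|\sigma+Dj|\le3N+2$. Moreover, $\phi_j(t)=\psi_{jk}(z_{jk}(t))$, and all other probes of the gadget vanish.*

*(b) If $|t|\le T'$ and no pair $(j,k)$ satisfies the condition in (a), then all probes of the gadget vanish.*

*Proof.* Write $\ell=\ell_{jk}$. By (4), the maximum defining $\pi_k(-Dj+\delta)$ is attained at $u=4j-1$ for $\delta\in[-1,0]$, and at $u=4j-2$ for $\delta\in[0,1]$. Hence

$$
\pi_k(-Dj+\delta)=\bar\eta_{jk}-b_j+\begin{cases}\ell\delta,&-1\le\delta\le0,\\(\ell+1)\delta,&0\le\delta\le1.\end{cases}\tag{5}
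$$

In particular, $z_{jk}=\eta_k-\pi_k(-Dj)$. When anchor $k$ is active, Lemma 5(a) gives

$$\phi_j=(1-|\sigma+Dj|)_+ . \tag{6}$$

By (5) and the monotonicity of $\pi_k$, this equals $\psi_{jk}(z_{jk})$.

For (a), note that $-S(g-2)<\pi_k(-Dj)<0$ and $3N+2<S$. So $|\eta_k|\le H$, and the anchor is active. Since $\pi_k$ has slopes at least $1$, we have $|\sigma+Dj|\le|z_{jk}|$. By (6) and the choice of $D$, the other probes vanish.

For (b), suppose that $\phi_j\ne0$. By Lemma 5(b) and (4), some anchor $k$ is active. Then $\psi_{jk}(z_{jk})\neq0$, so $|z_{jk}|\le g\le N$, contrary to the assumption. ∎

For $k=2i-1$, define $t_{ij}=kP-\bar\eta_{jk}/p$. These times do not depend on the data, and in every gadget

$$z_{j,2i-1}(t_{ij}-h/p)=a_i+b_j+h\qquad(h\in\mathbb R). \tag{7}$$

### 4.3 The validation vector

We now make the validation error measure a signed sum of probes. A superscript $s$ denotes the gadget. Given coefficients $\theta_{sj}\in\{-1,0,1\}$, put $\Phi=\sum_{s,j}\theta_{sj}\phi_j^s$.

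**Lemma 6.** *In $O(n)$ time one can construct an integer vector $v$ and an integer $E_0$, polynomially bounded in $n$ and $N$, such that:*

*(a) $E\ge E_0-2M\Phi$ at every scale;*

*(b) $E\le E_0-2M\Phi+M$ for $t\in[0,T]$;*

*(c) if $K\ge2$, then $E\ge E_0$ whenever $\gamma\ge0$ and $|t|>T'$.*

*Statements (a) and (b) also hold, with the corresponding constant $E_0$, when $E$ and $\Phi$ are restricted to any set of gadgets.*

*Proof.* Write $\Phi=\langle\omega,x(\gamma)\rangle$, where $\omega$ has integer entries in $[-2,2]$.

At $t=0$ all anchors are waiting. By (2), the string in each gadget runs straight from position $0$ to anchor $1$ and then through all anchors. Let $\bar x$ be $x(\Gamma)$ rounded down coordinatewise. It is constant along each arch, so $\langle\omega,\bar x\rangle=0$, gadget by gadget.

Put $v=\bar x+M\omega$, $E_0=M^2\|\omega\|^2$ and $\Delta=x(\gamma)-\bar x$. Then

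$$E=\|\Delta-M\omega\|^2=E_0-2M\Phi+\|\Delta\|^2,$$

which gives (a). For $t\in[0,T]$, Corollary 1(c) gives $|\Delta_i|\le2\kappa T+1$, and (b) follows. Both arguments apply to any set of gadgets.

For (c), take an interior pit and the position $0$ that follows it. If both bends have the same strict signs as at $t=0$, then both pegs are still contacts. The slope between them has then changed by $q|t|>T'$. Otherwise, Lemma 4 shows that one of the bends has changed by at least $6G$, so some slope has changed by at least $3G>T'$. In either case

$$\|\Delta\|\ge T'-1=4nM\ge2M\|\omega\|.$$

Hence $E\ge(\|\Delta\|-M\|\omega\|)^2\ge E_0$. ∎

## 5 Lower bounds

### 5.1 Tuning over all scales

**Theorem 2.** *Fix any two distinct nonzero pairs of nonnegative integers.*

*(a) There are two-pair instances whose paths have $\Omega(n^2)$ knots.*

*(b) Under the OV hypothesis, for no $\varepsilon>0$ can $\min_{\gamma\ge0}E(\gamma)$ be computed on all two-pair instances in $O(n^{2-\varepsilon})$ time, even with additive error $1$.*

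*Proof.* (a) Take one gadget with zero data and $N=g$. By Proposition 2, $\phi_j$ has a strict local maximum at the time when $z_{jk}=0$. These $r(2r-1)$ times are distinct, because at most one anchor is active and at most one probe is nonzero. Each is a knot, since $\phi_j$ is linear in $x$.

(b) Let $\alpha^1,\dots,\alpha^r$ and $\beta^1,\dots,\beta^r$ in $\{0,1\}^d$ be an OV instance. We may assume that no $\beta^j$ is zero. Take $N=g$ and gadgets $s=0,\dots,d$, all with $b_j=0$. Gadget $0$ has $a_i=0$, and gadget $s\ge1$ has $a_i=g(1-\alpha^i_s)$. Apply Lemma 6 to

$$\Phi=\sum_{j=1}^r\Big(\phi_j^0-\sum_{s=1}^d\beta_s^j\phi_j^s\Big).$$

By (7) and Proposition 2(a), at time $t_{ij}\in[0,T]$ we have $\phi_j^0=1$ and $\phi_j^s=\alpha_s^i$, and all other probes vanish. Thus

$$\Phi(t_{ij})=1-\langle\alpha^i,\beta^j\rangle. \tag{8}$$

If there is an orthogonal pair, Lemma 6(b) gives $\min E\le E_0-M$.

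Suppose that there is none, and let $|t|\le T'$. We claim that $\Phi(t)\le0$. All probes are nonnegative, so this is clear if those of gadget $0$ vanish. Otherwise $|z^0_{jk}(t)|\le3N+2$ for some $(j,k)$, and $\phi_j^0$ is the only nonzero probe of gadget $0$. If $k$ is even, choose $s$ with $\beta_s^j=1$. If $k=2i-1$, choose $s$ with $\alpha_s^i=\beta_s^j=1$. In both cases $z_{jk}^s(t)=z_{jk}^0(t)$, so $\phi_j^s$ cancels $\phi_j^0$. This proves the claim.

Lemma 6(a) and (c) now give $E\ge E_0$ for every $\gamma\ge0$.

Since $M>2$, an estimate of $\min E$ with additive error $1$ decides the OV instance. Finally $n=(d+1)(6r+1)$, which is $O(r\log r)$ for $d=O(\log r)$. ∎

Thus the exponent in Corollary 2 is optimal under the OV hypothesis. Part (a) also bears on the question in [3]: restricting the fused lasso penalties to two positive integer values does not restore a linear path.

### 5.2 A given set of candidates

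**Theorem 3.** *Fix any two distinct nonzero pairs of nonnegative integers.*

*(a) Let $0<\delta<2$ and $\varepsilon>0$. Under the OV hypothesis, local selection on two-pair instances with $m\le n^\delta$ candidates and at most $n/\sqrt m$ windows cannot be done in $O(n^{1+\delta/2-\varepsilon})$ time.*

*(b) For $1\le m\le n^2/49$, there is a two-pair instance with at most $n$ variables and at most $m$ candidates whose solutions contain at least $n\sqrt m/28$ distinct segments. Consequently, scoring an arbitrary additive score requires $\Omega(n\sqrt m)$ oracle calls, even for randomized algorithms with bounded error.*

*Proof.* (a) Start with two lists of $R$ vectors of dimension $d=O(\log R)$, and put $r=\lfloor R^{2\delta/(2+\delta)}\rfloor$. Split each list into $\lceil R/r\rceil$ parts of size $r$, repeating vectors if necessary. For each pair of parts, build the $d+1$ gadgets and the coefficients of Theorem 2(b), and let these gadgets form one window. Place all windows in one instance and apply Lemma 6. Use the $m=r^2$ candidates $\Gamma+t_{ij}$.

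By (8) and Lemma 6(a) and (b), the best candidate for a window identifies a pair of vectors with the least inner product in its two parts. Checking these pairs solves OV.

The number of variables is

$$n=\lceil R/r\rceil^2(d+1)g=O\big(R^{4/(2+\delta)}\log R\big).$$

Since $n\ge R^{4/(2+\delta)}$, we have $m\le n^\delta$. There are $n/((d+1)g)\le n/\sqrt m$ windows. The reduction takes $R^{2-\Omega(1)}$ time, and $n^{1+\delta/2-\varepsilon}=R^{2-\Omega(1)}$ as well. The savings do not depend on the constant in $d$, so this contradicts the OV hypothesis.

(b) Take $r=\lfloor\sqrt m\rfloor$, $N=g$, and $K=\lfloor n/g\rfloor$ gadgets with zero data. Use the times $t_{ij}+1/p$, at which $z_{jk}=-1$ for $k=2i-1$. By (5), $\sigma=-Dj-1/\ell_{jk}$, which lies strictly between $e_{4j}$ and $e_{4j-1}$. By Lemma 5(a), every gadget then has a segment from position $4j-1$ to anchor $k$. This gives $Kr^2\ge nr/14\ge n\sqrt m/28$ distinct segments.

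A scoring algorithm must distinguish the zero oracle from every oracle that returns $1$ on exactly one of these segments and $0$ elsewhere. On the zero oracle it must therefore query each of them with probability bounded away from zero. ∎

Theorem 3 does not cover scoring $V$ or $E$ alone, where an algorithm could exploit their algebraic form. For these we have a reduction. Given $r\times r$ integer matrices $A,B,C$, let

$$\tau_{ij}=\#\{s:\ A_{is}+B_{sj}=C_{ij}\}.$$

The Exact Triangle problem asks whether some $\tau_{ij}$ is positive.

**Theorem 4.** *Fix any two distinct nonzero pairs of nonnegative integers, and suppose that the entries of $A,B,C$ have size $r^{O(1)}$. In $O(r^2)$ time one can construct a two-pair instance with $n=r(6r+1)$ such that all $\tau_{ij}$ can be recovered in $O(r^2)$ time from either the values of $E$ at $r^2$ scales or the values of $V$ at $4r^2$ scales.*

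*Proof.* Let $N$ be $g$ times a positive integer bound on the absolute values of the entries. Use $r$ gadgets, where gadget $s$ has $a_i=gA_{is}$ and $b_j=gB_{sj}$. Fix $(i,j)$, put $k=2i-1$ and $\ell=\ell_{jk}$, and consider the times

$$t=t_{ij}+(gC_{ij}-h)/p,\qquad -1\le h\le2.$$

By (7), $z_{jk}^s=g(A_{is}+B_{sj}-C_{ij})+h$, so Proposition 2(a) applies in every gadget.

At $h=0$, the sum $\Phi$ of all probes equals $\tau_{ij}$. Lemma 6 then gives $\tau_{ij}=\lceil(E_0-E)/(2M)\rceil$.

For $V$, recall that $|\sigma+Dj|\le3N+2$. The only arch slopes in this range are $-Dj-1$, $-Dj$ and $-Dj+1$, and $\sigma$ reaches them at $z^s_{jk}=-\ell$, $0$ and $\ell+1$.

If $A_{is}+B_{sj}\ne C_{ij}$, none of these values is reached, because $\ell\le g-5$. All slopes of gadget $s$ are then affine in $h$.

If equality holds, only $z^s_{jk}=0$ is reached, because $\ell\ge2$. The squared slopes from position $4j-2$ to anchor $k$ sum to

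$$(\ell+1)D^2j^2-2Djh+\frac{h^2}{\ell}-\frac{(h)_+^2}{\ell(\ell+1)},$$

and all other slopes are affine in $h$.

By (3), $V$ is therefore a quadratic polynomial in $h$ plus $\tau_{ij}(h)_+^2/(2\ell(\ell+1))$. Writing $V_h$ for its value at $h$, we obtain

$$\tau_{ij}=2\ell(\ell+1)\,(V_2-3V_1+3V_0-V_{-1}).\qquad∎$$

**Remark 2.** By Theorem 4, evaluating $V$ at $n$ scales in $O(n^\theta)$ time, with $\theta\ge1$, would solve Exact Triangle in $O(r^{2\theta})$ time. Alman and Vassilevska Williams [1] recently gave a truly subcubic algorithm for that problem, and the best bound known to us is $r^{2.9945+o(1)}$ [12]. So the exponent $3/2$ of Theorem 1 cannot be lowered below $1.497$ without improving that bound. This is a barrier, and we do not claim it as a lower bound.

## 6 Conclusions

The linear time algorithm of [16] is optimal for one scale, but repeating it is not optimal for scoring many. For $m\le n^2$, the cost per candidate can be reduced to $O((n/\sqrt m)\log^3n)$. This saving is essentially the best possible for black-box additive scores and, under the OV hypothesis, for local selection. The freedom to vary the penalties, which costs nothing in a single solve, is expensive in tuning. Under the same hypothesis, a second nonzero integer pair raises the cost from $O(n\log n)$ to $n^{2-o(1)}$.

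These are worst-case results, and the algorithm has not been implemented. The relative gap in our reductions is inverse polynomial, so they do not exclude fast tuning to within a constant factor. The exact exponent for scoring $V$ alone remains open.
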